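# Robust spiked random matrices below the fourth moment: the exact detectability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maronna's estimator of scatter is studied for a low rank signal in a noise whose impulses hit both whole samples and single entries. We extend the eigenvalue and eigenvector estimation theorem of Couillet (2015) from spherical noise to independent entries with $2+\varepsilon$ moments, and we replace its detectability threshold by the exact one. This threshold is a step function of the tail exponent of the entries. It is strictly below the earlier threshold in the original model, and whenever the entries have a third moment. It is finite if and only if $t^{2+2/\kappa}\,\mathbb P(|\xi|>t)\to0$, where $\xi$ is a noise entry and $\kappa$ is an explicit integer depending on the dimension ratio and the weight function. We also optimize the threshold over the weight function, and show that screening the samples removes its dependence on the tail. The robust G-MUSIC method remains consistent above these thresholds.

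## 1. Introduction

When the dimension $N$ and the sample size $n$ are comparable, a strong enough signal of fixed rank detaches a few eigenvalues from the spectrum of the sample covariance matrix (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). This picture requires light tails. If the noise entries have a power tail of exponent below four, the top eigenvalues diverge and only reflect the largest entries (Auffinger et al., 2009).

Couillet (2015) showed that the estimator $\hat C_N$ of Maronna (1976) handles one kind of heavy tail. His noise vectors are $\sqrt{\tau_i}w_i$, where $w_i$ is uniform on a sphere and the *textures* $\tau_i$ may be very large. His main result, Theorem 2, states that the noise eigenvalues of $\hat C_N$ stay asymptotically below a level $S^+$. It also gives consistent power and eigenspace estimators for all sources whose power exceeds the corresponding threshold $p_-$. The level $S^+$ is only an upper bound, and spherical symmetry excludes impulses on individual sensors.

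Related work covers independent entries with more than eight moments (Couillet et al., 2014), signals of large rank in elliptical noise (Kammoun and Alouini, 2017), fluctuations (Couillet et al., 2016), concentrated vectors (Louart and Couillet, 2022; Romanov et al., 2023), and correlated elliptical noise (Terreaux et al., 2026). These analyses rest on the concentration of a quadratic form in every sample, which fails below the fourth moment. Morales-Jimenez et al. (2015) come closest to our setting: they allow deterministic outliers, whose sample covariance matrix is assumed bounded. Heiny and Mikosch (2018) study extreme eigenvalues without a fourth moment for sample correlation matrices. Affine equivariant estimators are known to be vulnerable to entrywise outliers (Alqallaf et al., 2009), but we know of no result locating the extreme eigenvalues of $\hat C_N$ for such heavy-tailed entries.

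We locate them here. A single huge entry has a bounded effect, since $\hat C_N$ caps the leverage of each sample. However, $k$ huge entries on the same sensor produce $k$ nearly collinear samples, whose leverages add up. The tail of the entries determines the largest $k$ that occurs, and this integer determines the threshold.

Section 2 defines the model. In Section 3, Theorem 1 approximates $\hat C_N$ up to a correction of rank $o(N)$. Theorem 2, the main result, strengthens Couillet's theorem, and Theorem 3 shows that its threshold is exact. Theorem 4 treats unknown textures and screening. Concluding remarks are in Section 4 and proofs in Section 5.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The canonical basis is $(e_j)$, and $\preceq$ is the order on Hermitian matrices. Eigenvalues are listed in decreasing order.

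## 2. Model and Motivation

We observe
$$y_i=As_i+\sqrt{\tau_i}\,w_i\in\mathbb C^N,\qquad 1\le i\le n,$$
with $A\in\mathbb C^{N\times L}$, $s_i\in\mathbb C^L$, $\tau_i>0$ and $L$ fixed.

**Assumption 1.** The noise $W=[w_1,\dots,w_n]$ is independent of $(A,(s_i),(\tau_i))$. For some $\varepsilon_0>0$ and some probability measure $\nu$ on $[0,\infty)$:

1. Almost surely, $A^*A\to\operatorname{diag}(p_1,\dots,p_L)$ with $p_1\ge\dots\ge p_L\ge0$.
2. Almost surely, $\limsup\frac1n\sum_i\|s_i\|^{2+\varepsilon_0}<\infty$ and, for all bounded continuous $f$,
$$\frac1n\sum_if(\tau_i)\to\int f\,d\nu,\qquad \frac1n\sum_if(\tau_i)s_is_i^*\to I_L\int f\,d\nu.$$
3. The noise is of one of two types.
   - **(S)** The $w_i$ are independent and uniform on the sphere of radius $\sqrt N$.
   - **(I)** The entries of $W$ are independent copies of a real or complex variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^{2+\varepsilon_0}<\infty$.

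**Assumption 2.** The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ increases strictly to a limit $\phi_\infty\in(1,\infty)$. Moreover, $\nu(\{0\})<1-\phi_\infty^{-1}$.

**Assumption 3.** $c_n=N/n\to c>0$, and $\ell:=c\phi_\infty<1$.

**Remark 1 (The original model).** The model of Couillet (2015) falls under (S). His signals are independent with bounded moments of all orders, so Item 2 follows from the law of large numbers. His conditions on the mean and on the tail of $\nu$ are not needed here.

Maronna's estimator is the positive definite solution of
$$\hat C_N=\frac1n\sum_{i=1}^n\hat v_i\,y_iy_i^*,\qquad \hat v_i=u\Big(\frac1Ny_i^*\hat C_N^{-1}y_i\Big).\tag{1}$$
Its eigenvalues and eigenvectors are $\hat\lambda_j$ and $\hat u_j$. The leading orthonormal eigenvectors of $AA^*$ are $u_1,\dots,u_L$.

Following Couillet et al. (2015), set $g(x)=x/(1-c\phi(x))$, $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$. Then $v$ is non-increasing and $\psi$ increases strictly to $\psi_\infty=\phi_\infty/(1-\ell)$. Let $\gamma>0$ be the unique solution of
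$$\int\frac{\psi(\gamma t)}{1+c\psi(\gamma t)}\,\nu(dt)=1,$$
and put $f_0(t)=v(\gamma t)$.

The tail of the noise enters through one integer. In case (S), set $k=1$. In case (I), set
$$k=\min\Big\{m\ge1:\ t^{2+2/(m+1)}\,\mathbb P(|\xi|>t)\to0\ \text{ as }t\to\infty\Big\}.$$
This is finite by Assumption 1, and equals $1$ if $\mathbb E|\xi|^3<\infty$. For a power tail of exponent $\alpha>2$, we have $k=\max\{1,\lfloor2/(\alpha-2)\rfloor\}$. Finally, let
$$r_k=\frac{k\ell}{\gamma(1-k\ell)}\quad\text{if }k\ell<1,\qquad r_k=\infty\quad\text{otherwise}.$$

## 3. Main Results

Assumptions 1–3 are in force throughout. Random limits hold in probability in case (I), and almost surely in case (S).

### 3.1. Localisation and estimation

**Theorem 1 (Equivalence up to a small rank correction).** With probability tending to one, (1) has a unique positive definite solution. In case (S) this holds almost surely for all large $n$. There is a random set $\mathcal B$ of $o(n)$ indices, empty in case (S), such that
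$$\|\hat C_N-\hat S_N-R_N\|\to0,\qquad \hat S_N=\frac1n\sum_{i\notin\mathcal B}f_0(\tau_i)y_iy_i^*,\qquad R_N=\frac1n\sum_{i\in\mathcal B}\hat v_iy_iy_i^*.$$
If $k\ell<1$, then $\|R_N\|\le r_k+o(1)$ and $\|R_NA\|\to0$.

Let $D_\nu=\sup_{t\in\operatorname{Supp}\nu}tf_0(t)$. For $\zeta>cD_\nu$, define
$$\Lambda(\zeta)=\zeta+\int\frac{\zeta\,tf_0(t)}{\zeta-ctf_0(t)}\,\nu(dt),\qquad p(\zeta)=\Big(\int\frac{f_0(t)}{\zeta-ctf_0(t)}\,\nu(dt)\Big)^{-1}.\tag{2}$$
The function $p$ increases strictly to infinity, and
$$\Lambda'(\zeta)=1-c\int\Big(\frac{tf_0(t)}{\zeta-ctf_0(t)}\Big)^2\nu(dt)$$
increases strictly to one. Put $\zeta_0=\inf\{\zeta>cD_\nu:\Lambda'(\zeta)>0\}$. The eigenvalue threshold $S_k$ and the power threshold $p^{(k)}$ are the right limits
$$S_k=\Lambda(\zeta_k+),\qquad p^{(k)}=p(\zeta_k+),\qquad\text{where }\zeta_k=\max\{\zeta_0,r_k\}.$$
Both are infinite if $k\ell\ge1$. Otherwise $S_k=\inf_{\zeta>r_k}\Lambda(\zeta)$. We invert $\Lambda$ and $p$ on $(\zeta_0,\infty)$, and set
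$$\chi(\zeta)=\frac{\zeta\,p'(\zeta)}{p(\zeta)\Lambda'(\zeta)},\qquad\mathcal L=\{j:p_j>p^{(k)}\}.$$

**Theorem 2 (Robust estimation under known $\nu$).** Suppose $k\ell<1$.

**0. Extreme eigenvalues.** For $j\in\mathcal L$, $\hat\lambda_j\to\Lambda_j:=\Lambda(p^{-1}(p_j))>S_k$. Moreover, $\hat\lambda_{|\mathcal L|+1}\le S_k+o(1)$.

**1. Power estimation.** For $j\in\mathcal L$ and $\hat\zeta_j=\Lambda^{-1}(\hat\lambda_j)$, we have $p(\hat\zeta_j)\to p_j$.

**2. Bilinear form estimation.** For $j\in\mathcal L$,
$$\sum_{i:\,p_i=p_j}\Big(a^*u_iu_i^*b-\chi(\hat\zeta_i)\,a^*\hat u_i\hat u_i^*b\Big)\to0,$$
uniformly over any family of $N^{O(1)}$ pairs of unit vectors $(a,b)$ that is independent of $W$.

**Remark 2 (Comparison with the earlier threshold).** The substitution $\zeta=-c/\delta(x)$, with $\delta$ as in Couillet (2015), turns these estimators into his. His thresholds are $S^+=D(1+\sqrt c)^2$, where $D=\psi_\infty/\gamma$, and $p_-=p(\Lambda^{-1}(S^+))$. Take $\zeta=D(c+\sqrt c)$, which exceeds $r_1=cD$. Since $tf_0(t)<D$,
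$$S_1\le\Lambda(\zeta)<\zeta+\frac{\zeta D}{\zeta-cD}=S^+.$$
Hence $p^{(1)}<p_-$, and Theorem 2 is strictly stronger than his theorem even under his hypotheses.

**Theorem 3 (Exactness of the threshold).** Fix an integer $m\ge1$ and a real $x<S_k$, where $S_k=\infty$ is allowed.

1. In case (I), suppose that $\limsup_{t\to\infty}t^{2+2/k}\mathbb P(|\xi|>t)>0$, which is automatic if $k\ge2$. Then $\limsup_n\mathbb P(\hat\lambda_m>x)>0$. If $t^{2+2/k}\mathbb P(|\xi|>t)\to\infty$, then $\mathbb P(\hat\lambda_m>x)\to1$.
2. If $k=1$ and the $m$-th largest texture tends to infinity, then $\mathbb P(\hat\lambda_m>x)\to1$.

For $k\ge2$, the threshold is thus exact for every admissible sequence of textures. For $k=1$, it is the smallest one valid for all sequences with limit $\nu$. Theorems 2 and 3 also give a dichotomy in case (I): a constant $S$ with $\mathbb P(\hat\lambda_{L+1}>S)\to0$ exists **if and only if**
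$$t^{2+2/\kappa}\,\mathbb P(|\xi|>t)\to0,\qquad\kappa=\lceil1/(c\phi_\infty)\rceil.$$

For example, if $\nu=\delta_1$ and $k\ell<1$, then
$$p^{(k)}=\max\Big\{\sqrt c,\ \frac{k\ell-c}{1-k\ell}\Big\}.$$
Take $c=0.2$ and $\phi_\infty=1.2$, for which $p_-\approx1.29$. A power tail of exponent $\alpha$ gives the following values.

| Noise | (S), or $\alpha>3$ | $\frac83<\alpha\le3$ | $\frac52<\alpha\le\frac83$ | $\frac{12}5<\alpha\le\frac52$ | $2<\alpha\le\frac{12}5$ |
|---|---|---|---|---|---|
| $p^{(k)}$ | $0.447$ | $0.538$ | $1.857$ | $19$ | $\infty$ |

Couillet (2015) asks how the estimator should be chosen. The next result answers this within Maronna's class, with the threshold as criterion.

**Corollary 1 (Best weight function).** If $\nu(\{0\})=0$ and $kc<1$, then
$$\inf_up^{(k)}=\max\Big\{\sqrt c,\ \frac{c(k-1)}{1-kc}\Big\}\Big(\int t^{-1}\nu(dt)\Big)^{-1},$$
where $u$ ranges over the functions allowed by Assumptions 2 and 3. Every sequence of such functions with $\phi_\infty\to1$ approaches the infimum.

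**Theorem 4 (Unknown $\nu$ and screening).**

1. Suppose $k\ell<1$. Define $\hat\Lambda,\hat p,\hat\chi,\hat r_k$ by replacing $\gamma$ and $\nu$ with
$$\hat\gamma=\frac1N\operatorname{tr}\hat C_N^{-1},\qquad\hat\nu=\frac1n\sum_i\delta_{\|y_i\|^2/N}.$$
Let $\hat\zeta_j$ now be the largest solution of $\hat\Lambda(\zeta)=\hat\lambda_j$ in $(\hat r_1,\infty)$. Then Items 1 and 2 of Theorem 2 hold with $\hat p$ and $\hat\chi$, and $\inf_{\zeta>\hat r_k}\hat\Lambda(\zeta)\to S_k$.
2. Let $k$ be arbitrary. Before solving (1), replace by zero every sample with
$$\|y_i\|_\infty>(\sqrt N+\|y_i\|)/\log N.$$
Then Theorems 1 and 2 and the previous item hold with $k$ replaced by $1$.

### 3.2. Application to angle estimation

Let the columns of $A$ be $\sqrt{p_j}\,a(\theta_j)$, where the angles are fixed and
$$a(\theta)=N^{-1/2}\big[e^{2\pi\mathrm i\,dm\sin\theta}\big]_{m=0}^{N-1},\qquad d>0.$$
Let $I_j$ be a compact interval around $\theta_j$. Assume that, for $\theta\in I_j$, the number $d(\sin\theta-\sin\theta_l)$ is an integer only when $l=j$ and $\theta=\theta_j$.

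**Corollary 2 (Robust G-MUSIC).** Suppose $k\ell<1$ and $j\in\mathcal L$. Let $\hat\theta_j$ minimize
$$\hat\eta(\theta)=1-\sum_{l\in\mathcal L}\chi(\hat\zeta_l)\,|a(\theta)^*\hat u_l|^2$$
over $I_j$. Then $\hat\theta_j\to\theta_j$ and $N(\sin\hat\theta_j-\sin\theta_j)\to0$. The same conclusions hold in both settings of Theorem 4.

## 4. Concluding Remarks

Maronna's estimator tolerates entrywise impulses well below the fourth moment. It fails once one sensor receives $\lceil1/(c\phi_\infty)\rceil$ huge entries. This count agrees with the classical breakdown bound $1/(N\phi_\infty)$ on the fraction of collinear outliers (Maronna, 1976).

Our threshold is exact for the leading eigenvalues of $\hat C_N$, and is not claimed to be optimal among all procedures. With light-tailed entries, weights outside Maronna's class can do better (Hong et al., 2023). That work also finds the harmonic mean of Corollary 1, for inverse-variance weighting. We do not study fluctuations, or almost sure convergence in case (I).

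## 5. Proof of the main results

### 5.1. Notations

We condition on $(A,(s_i),(\tau_i))$. Assumption 1 and Hölder's inequality give
$$\max_i\|s_i\|=O(n^{1/(2+\varepsilon_0)}),\qquad\frac1n\sum_{i\in J}\|s_i\|^2\to0\quad\text{whenever }|J|=o(n).\tag{3}$$
The letter $K$ denotes a constant that may change. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$.

In case (I), fix $\beta>0$ so small that $\beta'=(\frac12-\beta)(2+\varepsilon_0)-1>0$, and put $T=N^{1/2-\beta}$. Let $\mathcal E$ be the set of positions where $|W_{ji}|>T$. Let $\mathcal R$ and $\mathcal B$ be the rows and the columns that meet $\mathcal E$. Since $\mathbb P(|\xi|>T)=O(N^{-1-\beta'})$, Markov's inequality and a union bound give, with probability tending to one,
$$|\mathcal E|\le N^{1-\beta'/2},\quad\text{and each row and column meets }\mathcal E\text{ at most }K_0=\lceil1/\beta'\rceil\text{ times}.\tag{4}$$
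In case (S), these sets are empty. We write $\mathcal G$ for the complement of $\mathcal B$.

Condition on $\mathcal B$ and its columns, assuming (4). In case (I), the entries of $W_{\mathcal G}$ are then i.i.d., with mean $O(T^{-1-\varepsilon_0})=o(N^{-1/2})$ and variance tending to one. Let $X$ be the matrix of their standardized versions, which are bounded by $KT$. In case (S), write $w_i=\sqrt Nx_i/\|x_i\|$ with $X$ standard complex Gaussian.

We denote by $\mathcal V$ a subspace of dimension $o(N)$ that is fixed under this conditioning. It is taken to contain the range of $A$, the $w_i$ with $i\in\mathcal B$, and the $e_j$ with $j\in\mathcal R$. Its orthogonal projector is $P$.

Let $\mathcal F$ be the set of continuous $f:[0,\infty)\to(0,\infty)$ for which $(1+t)f(t)$ is bounded. For $f\in\mathcal F$, define $\Lambda_f$ and $p_f$ by (2) with $f$ in place of $f_0$. Set
$$C_f=\frac1n\sum_{i\in\mathcal G}f(\tau_i)y_iy_i^*,$$
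and let $C_{f,i}$ be this sum without its $i$-th term. Since $\nu((0,\infty))>c$, there is a unique $h_f>0$ with
$$\int\frac{h_f\,tf(t)}{1+ch_f\,tf(t)}\,\nu(dt)=1.$$
In particular, $C_{f_0}=\hat S_N$ and $h_{f_0}=\gamma$.

We call $\zeta$ *admissible* for $f$ in either of two cases:

- $\zeta>c\sup_ttf(t)$ and $\Lambda_f'(\zeta)>0$;
- $\zeta=-1/h_f$. Then $\Lambda_f(\zeta)=0$, $\Lambda_f'(\zeta)>0$ and $\zeta/p_f(\zeta)>0$.

### 5.2. Overall proof strategy

We first approximate the resolvent of $C_f$, in operator norm, on the whole subspace $\mathcal V$. This determines the weights on $\mathcal G$, whatever the weights on $\mathcal B$ may be. We then control $R_N$ through the leverages, without computing its weights.

Splitting the entries by size is a standard device (Auffinger et al., 2009; Lee and Yin, 2014), and so is regularizing a matrix by deleting a small part of it (Rebrova and Vershynin, 2018). The leave-one-out form of (1) and its monotonicity come from Couillet et al. (2015), who build on Yates (1995).

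Besides Gaussian concentration, we use three published inputs.

**(a) Weighted sample covariance matrices.** Let $X$ be $N\times n$, with i.i.d. standardized entries of a fixed law. Let $D\succeq0$ be deterministic, diagonal and bounded, with empirical law converging to the law of $tf(t)$ under $\nu$.

The spectral distribution of $\frac1nXDX^*$ converges almost surely to a measure $\mu_f$ (Silverstein and Bai, 1995). The real points outside its support are the values $x=\Lambda_f(\zeta)$ with $\zeta\ne0$, $\Lambda_f'(\zeta)>0$, and $\zeta/c$ outside the support of the law of $tf(t)$. At such a point, $\int(x-\lambda)^{-1}\mu_f(d\lambda)=1/\zeta$ (Silverstein and Choi, 1995). In particular, the right edge of $\mu_{f_0}$ is $\Lambda(\zeta_0+)$.

Suppose also that the entries have a fourth moment, and form the analogue of $\mu_f$ from $c_n$ and the empirical law of $D$. If a compact interval of $(0,\infty)$ stays away from its support for large $n$, then almost surely the interval eventually contains no eigenvalue (Bai and Silverstein, 1998). The extreme singular values of $X/\sqrt n$ tend to $1\pm\sqrt c$ (Bai and Yin, 1993).

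**(b) Quadratic forms** (Bai and Silverstein, 2010, Lemma B.26). If $x$ has i.i.d. standardized entries, $Q$ is deterministic and $q\ge2$, then
$$\mathbb E|x^*Qx-\operatorname{tr}Q|^q\le K_q\big[(\mathbb E|x_1|^4\operatorname{tr}QQ^*)^{q/2}+\mathbb E|x_1|^{2q}\operatorname{tr}(QQ^*)^{q/2}\big].$$
For bounded $Q$ and entries bounded by $KT$, the right side is $O(N^{q-\beta q})$. So $\frac1N(x^*Qx-\operatorname{tr}Q)=o(1)$ w.o.p. for such entries, and also for Gaussian ones.

**(c) Universality of the spectrum** (Brailovskaya and van Handel, 2024, Theorem 2.6). Let $H=H_0+\sum_iH_i$ be Hermitian of size $d$. Here $H_0$ is deterministic, and the $H_i$ are independent, centered and Hermitian, with $\|H_i\|\le\varrho$. Let $H'$ be an independent Gaussian Hermitian matrix with the same mean and covariance. Put
$$\sigma^2=\|\mathbb E(H-H_0)^2\|,\qquad\sigma_*^2=\sup_{\|a\|=\|b\|=1}\mathbb E|a^*(H-H_0)b|^2.$$
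With probability at least $1-de^{-t}$, the spectra of $H$ and $H'$ are within Hausdorff distance
$$K(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t),$$
where $K$ is universal. In our applications $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $\varrho=O(N^{-\beta})$. Taking $t=\log^2N$, the distance is $o(1)$ w.o.p.

The Gaussian entries in (c) have a covariance that depends on $N$ but converges. Replacing it by its limit changes the matrix by $o(\sqrt N)$ in norm, so (a) applies to them. In particular, $\|X\|=O(\sqrt N)$ and, in both cases (S) and (I),
$$\|W_{\mathcal G}-X\|=o(\sqrt N)\quad\text{w.o.p.}\tag{5}$$
The conclusion of (b) therefore also holds for each $w_i$ with $i\in\mathcal G$.

### 5.3. Localization of the eigenvalues of $C_f$ and of its perturbations

In this subsection, estimates hold w.o.p. under the conditioning of Section 5.1. They are proved for arbitrary sequences of sets $\mathcal G$ and of subspaces, and are therefore uniform over these choices.

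Fix $f\in\mathcal F$ and an admissible $\zeta$. Put $x=\Lambda_f(\zeta)$, $D=\operatorname{diag}(\tau_if(\tau_i))_{i\in\mathcal G}$ and $Z=n^{-1/2}W_{\mathcal G}D^{1/2}$. Define
$$H=\begin{pmatrix}xI&-Z\\-Z^*&I\end{pmatrix},\qquad\Psi=\begin{pmatrix}\zeta^{-1}I&0\\0&(I-cD/\zeta)^{-1}\end{pmatrix}.$$

**Lemma 1.** We have $\|H^{-1}\|=O(1)$, and $H\succ0$ if $\zeta>0$. For every deterministic isometry $U$ with $o(N)$ columns,
$$\|U^*(H^{-1}-\Psi)U\|=o(1).$$

*Proof.* By (5), we may replace $W_{\mathcal G}$ by $X$.

*Gaussian entries.* We first show that the spectrum of $ZZ^*$ lies in a compact interval $J$ not containing $x$. If $\zeta>0$, choose an admissible $\zeta'\in(0,\zeta)$. For large $n$, the finite-$n$ analogue of $\Lambda_f$ has positive derivative on $[\zeta',\infty)$. Hence (a) gives $\|Z\|^2\le\Lambda_f(\zeta')+o(1)<x$. If $\zeta<0$, then $x=0$, and for some $\epsilon>0$ at least $(c+\epsilon)n$ entries of $D$ exceed $\epsilon$. The Bai–Yin theorem then bounds $ZZ^*$ from below. Concentration of singular values makes both statements hold w.o.p. They remain true when one column is deleted.

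With $Q=(x-ZZ^*)^{-1}$,
$$H^{-1}=\begin{pmatrix}Q&QZ\\Z^*Q&I+Z^*QZ\end{pmatrix}.$$
Choose a smooth, compactly supported real function $\varphi$ equal to $(x-\cdot)^{-1}$ on $J$. Let $G$ be the displayed matrix with $\varphi(ZZ^*)$ in place of $Q$, so that $G=H^{-1}$ w.o.p.

Each block of $G$ is a block of a bounded Lipschitz function of $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$. Thus, for a unit vector $a$, the form $a^*Ga$ is $O(n^{-1/2})$-Lipschitz in $X$. It deviates from its mean by $\epsilon$ with probability at most $2e^{-n\epsilon^2/K}$. A net of size $e^{o(N)}$ gives $\|U^*(G-\mathbb EG)U\|=o(1)$.

The law of $Z$ is invariant under row permutations and under sign changes of rows and columns. So $\mathbb EG$ is diagonal, and its first $N$ entries equal $\frac1N\mathbb E\operatorname{tr}\varphi(ZZ^*)$, which tends to $1/\zeta$.

Let $z_i$ be a column of $Z$, and let $Q_i$ be the resolvent without it. By (b),
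$$1+z_i^*Qz_i=(1-z_i^*Q_iz_i)^{-1}=(1-cD_{ii}/\zeta)^{-1}+o(1)$$
uniformly in $i$. Hence $\|\mathbb EG-\Psi\|\to0$.

*Bounded entries.* By (c), the bound on $H^{-1}$ and the positivity carry over. In particular, $E=U^*(H^{-1}-\Psi)U$ has norm at most a constant $K_1$. For real $s$, consider
$$H_s=\begin{pmatrix}H&U\\U^*&U^*\Psi U+sI\end{pmatrix},$$
whose Schur complement is $sI-E$.

Fix $\epsilon>0$. For Gaussian entries, $\|H_s^{-1}\|$ is bounded uniformly on $\epsilon\le|s|\le K_1$. Applying (c) on a fine finite grid of values of $s$ shows that, for bounded entries, $H_s$ is invertible on this whole set. So $E$ has no eigenvalue there, and $\|E\|<\epsilon$. ∎

**Lemma 2.** For Hermitian $R=PRP$, put
$$\Gamma=\zeta I-R-\frac{\zeta}{p_f(\zeta)}AA^*.$$
Fix $K_1$. Simultaneously for all $R$ with $\|R\|\le K_1$ and $\|\Gamma^{-1}\|\le K_1$,
$$\|(x-C_f-R)^{-1}\|=O(1),\qquad\big\|P\big[(x-C_f-R)^{-1}-\Gamma^{-1}\big]P\big\|=o(1).$$
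If $\zeta>0$, the number of eigenvalues of $C_f+R$ above $x$ equals the number of negative eigenvalues of $\Gamma$.

*Proof.* Let $Z_1$ have columns $\sqrt{f(\tau_i)/n}\,As_i$ for $i\in\mathcal G$, and put
$$\Delta=\begin{pmatrix}R&Z_1\\Z_1^*&0\end{pmatrix}.$$
The lower right blocks of $H-\Delta$ and $\Psi^{-1}-\Delta$ are positive definite, with bounded inverses. The corresponding Schur complements are $x-C_f-R$ and
$$\zeta I-R-Z_1(I-cD/\zeta)^{-1}Z_1^*=\Gamma+o(1),$$
by Assumption 1 and (3). Hence $\Psi^{-1}-\Delta$ has a bounded inverse.

Let $U$ be an isometry onto $\mathcal V\oplus\operatorname{range}(Z_1^*)$. Then $\Delta=U\Delta_0U^*$ with $\Delta_0=U^*\Delta U$. For $s\in[0,1]$, set $G_s=(1-s)\Psi+sH^{-1}$. Relative to the range of $U$ and its complement, $I-G_s\Delta$ is block triangular, with diagonal blocks $I-U^*G_sU\Delta_0$ and $I$.

The first block has a bounded inverse at $s=0$. By Lemma 1 it varies by $o(1)$, so it has a bounded inverse for all $s$. Both estimates now follow from
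$$(H-\Delta)^{-1}=(I-G_1\Delta)^{-1}G_1,\qquad U^*(I-G_s\Delta)^{-1}G_sU=(I-U^*G_sU\Delta_0)^{-1}U^*G_sU.$$
If $\zeta>0$, then $G_s\succ0$. So $G_s^{-1}-\Delta$ is a continuous path of invertible Hermitian matrices, and its inertia is constant. ∎

Taking $\zeta=-1/h_f$ and $R=0$ gives $\|C_f^{-1}\|=O(1)$. Lemma 1, applied to the coordinate vectors, gives $\frac1N\operatorname{tr}(ZZ^*)^{-1}\to h_f$. Since $C_f-ZZ^*$ has rank at most $2L$,
$$\frac1N\operatorname{tr}C_f^{-1}\to h_f.\tag{6}$$
For $f=f_0$, we also obtain a constant $\alpha_0>0$ such that
$$P\hat S_N^{-1}P=P(\gamma^{-1}I+\alpha_0AA^*)^{-1}P+o(1).\tag{7}$$

**Lemma 3.** Uniformly over $i\in\mathcal G$ and over all $R=PRP\succeq0$, of any norm,
$$\frac1Ny_i^*(C_{f,i}+R)^{-1}y_i=\tau_ih_f+o(1+\tau_i).$$

*Proof.* We first bound $C_{f,i}$ from below. For fixed $\eta>0$, the matrix $Q_i=(C_{f,i}+\eta I)^{-1}$ is bounded and independent of $w_i$. By (6), $\frac1N\operatorname{tr}Q_i\le h_f+o(1)$. So (b) and (3) give
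$$\frac1nf(\tau_i)\,y_i^*Q_iy_i\le K_1:=1+ch_f\sup_ttf(t).$$
Thus $C_f\preceq(1+K_1)(C_{f,i}+\eta I)$. Since $K_1$ does not depend on $\eta$, a small $\eta$ gives $\max_i\|C_{f,i}^{-1}\|=O(1)$.

Next,
$$\lim_{t\to\infty}(C_{f,i}+tP)^{-1}\preceq(C_{f,i}+R)^{-1}\preceq C_{f,i}^{-1}.$$
The two outer matrices are bounded and independent of $w_i$. They differ from $C_f^{-1}$ by matrices of rank $o(N)$. Apply (b), (3) and (6) to each of them. ∎

### 5.4. Proof of Theorem 1

**The weights on $\mathcal G$.** Monotonicity of $v$ and $\psi$ gives
$$v(x)/\lambda\le v(\lambda x)\le v(x)\qquad(\lambda\ge1).\tag{8}$$
Define $g_n$ and $v_n$ like $g$ and $v$, with $c_n$ in place of $c$. Since $g_n/g\to1$ uniformly, (8) shows that $v_n/v\to1$ uniformly.

Because $c_n\phi_\infty<1$, the rank-one inversion formula puts the solutions of (1) in bijection with the fixed points of
$$F_i(d)=\frac1Ny_i^*\Big(\frac1n\sum_{j\ne i}v_n(d_j)y_jy_j^*\Big)^{-1}y_i,\qquad d\in[0,\infty)^n,$$
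with $\hat v_i=v_n(d_i)$. By Lemma 3, $F$ is well defined. It is continuous and order preserving.

There is at most one fixed point. Suppose $d$ and $d'$ are fixed points with $\lambda=\max_{y_i\ne0}d_i'/d_i>1$. Then $v_n(d_j')>v_n(d_j)/\lambda$ whenever $y_j\ne0$. This gives $d_i'<\lambda d_i$ whenever $y_i\ne0$, a contradiction.

Fix $0<\gamma_-<\gamma<\gamma_+$. For $\eta>0$, put $f_\pm(t)=v(\gamma_\pm(t\pm\eta)_+)$, which belong to $\mathcal F$. By the equation for $\gamma$ and dominated convergence, all small $\eta$ satisfy
$$h_{f_+}<\gamma_+,\qquad h_{f_-}>\gamma_-.$$
For $i\in\mathcal G$, set $d_i^\pm=\gamma_\pm(\tau_i\pm\eta)_+$. For $i\in\mathcal B$, set
$$d_i^-=0,\qquad d_i^+=\frac1Ny_i^*\Big(\frac1n\sum_{j\in\mathcal G}v_n(d_j^+)y_jy_j^*\Big)^{-1}y_i.$$
Then $F(d^-)\ge d^-$ and $F(d^+)\le d^+$ w.o.p. On $\mathcal B$ this is immediate, and on $\mathcal G$ it follows from Lemma 3. The iterates of $F$ starting from $d^-$ therefore increase to a fixed point in $[d^-,d^+]$.

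By continuity and (8), $f_\pm/f_0\to1$ uniformly as $\gamma_\pm\to\gamma$ and $\eta\to0$. Hence
$$\max_{i\in\mathcal G}\big|\hat v_i/f_0(\tau_i)-1\big|\to0.\tag{9}$$
Since $\|\hat S_N\|=O(1)$, this proves the approximation in Theorem 1. It also gives $\|\hat C_N^{-1}\|=O(1)$, for every value of $k$. The only property of the samples in $\mathcal B$ used so far is that they lie in $\mathcal V$.

In case (S), $R_N=0$ and the Borel–Cantelli lemma finishes the proof. For the rest of this subsection we consider case (I), with estimates in probability.

**Lemma 4.** The unit vectors $\bar w_i=w_i/\|w_i\|$ satisfy
$$\Big\|\sum_{i\in\mathcal B}\bar w_i\bar w_i^*\Big\|\le k+o(1),\qquad\sum_{i\in\mathcal B}\|A^*\bar w_i\|^2\to0.$$
The first bound improves to $1+o(1)$ on any subset of $\mathcal B$ where $\max_i\|w_i\|_\infty=o(\sqrt N)$.

*Proof.* Fix $\epsilon>0$. Write $W_{\mathcal B}=W'+W''+W'''$, according to whether the modulus of an entry lies in $[0,T]$, $(T,\epsilon\sqrt N]$ or $(\epsilon\sqrt N,\infty)$.

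By (4), $\|W''\|\le K_0\epsilon\sqrt N$. By the definition of $k$, the probability that some row of $W'''$ has more than $k$ nonzero entries is at most
$$N\big(n\,\mathbb P(|\xi|>\epsilon\sqrt N)\big)^{k+1}\to0.$$
Outside this event, the Cauchy–Schwarz inequality in each row gives, for all $t\in\mathbb C^{\mathcal B}$,
$$\|W'''t\|^2\le k\,\Sigma(t),\qquad\Sigma(t)=\sum_i|t_i|^2\|w_i'''\|^2.$$

Now condition on $\mathcal E$ only. Fill the positions $\mathcal E$ of $W'$ with independent copies of $\xi$ conditioned on $|\xi|\le T$. This changes $W'$ by at most $K_0T$ in norm and makes its entries i.i.d. Since $|\mathcal B|$ and $|\mathcal R|$ are $o(N)$, inputs (a)–(c) give
$$\|W'\|\le(1+o(1))\sqrt N,\qquad\|W'_{\mathcal R}\|=o(\sqrt N),\qquad\max_i\big|\|w_i'\|^2/N-1\big|\to0.$$
Here $W'_{\mathcal R}$ consists of the rows in $\mathcal R$. For the two norm bounds, enlarge each dimension $o(N)$ to an arbitrarily small multiple of $N$.

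Treating the rows inside and outside $\mathcal R$ separately, we obtain
$$\|W_{\mathcal B}t\|\le\big(N\|t\|^2+k\,\Sigma(t)\big)^{1/2}+(K_0\epsilon+o(1))\sqrt N\|t\|.$$
Also, $N\|t\|^2+\Sigma(t)\le(1+o(1))\sum_i|t_i|^2\|w_i\|^2$. Letting $\epsilon\to0$ proves the first bound. On a subset as in the last assertion, $\Sigma(t)=0$, which gives the improvement.

For the second bound, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|A^*w_1\|^{2+\varepsilon_0}=O(1)$. Since $\mathbb P(1\in\mathcal B)\to0$, Hölder's inequality yields $\frac1N\mathbb E\sum_{i\in\mathcal B}\|A^*w_i\|^2\to0$. It remains to use $\min_{i\in\mathcal B}\|w_i\|^2\ge N(1-o(1))$. ∎

**The bound on $R_N$.** For $i\in\mathcal B$, put
$$z_i=\sqrt{\hat v_i/n}\;y_i,\qquad\rho_i=\hat v_i\tau_i\|w_i\|^2/n,\qquad\rho=\max_{i\in\mathcal B}\rho_i.$$
Since $\hat v_i\le u(0)$, (3) gives $\sum_i\|z_i-\sqrt{\rho_i}\,\bar w_i\|^2\to0$. Lemma 4 then yields
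$$\|R_N\|^{1/2}\le\sqrt{(k+o(1))\rho}+o(1),\qquad\operatorname{tr}A^*R_NA=o(1+\rho).\tag{10}$$
By (1), the leverage of sample $i$ is
$$z_i^*\hat C_N^{-1}z_i=c_n\phi\Big(\frac1Ny_i^*\hat C_N^{-1}y_i\Big)\le\ell+o(1).\tag{11}$$

We claim that $\rho\le r_k/k+o(1)$. We may assume $\rho\ge r_k/k$. Take $i$ with $\rho_i=\rho$, and put $z=z_i/\|z_i\|\in\mathcal V$. Then $\|z_i\|^2=\rho(1+o(1))$ and $A^*z\to0$.

Let $\Theta$ be the inverse of the compression of $\hat S_N^{-1}$ to $\mathcal V$. By (7), $z^*\Theta z\to1/\gamma$. For $t\ge0$, the compression of $(\hat S_N+tP)^{-1}$ to $\mathcal V$ is $(\Theta+tI)^{-1}$. Moreover, (9) gives $\hat C_N\preceq(1+o(1))(\hat S_N+\|R_N\|P)$. Jensen's inequality therefore yields
$$z^*\hat C_N^{-1}z\ge\frac{1-o(1)}{\gamma^{-1}+\|R_N\|}.$$
Combining this with (10) and (11),
$$\rho\le(\ell+o(1))(\gamma^{-1}+k\rho).$$
Since $k\ell<1$, the claim follows. Now (10) gives $\|R_N\|\le r_k+o(1)$ and $\|R_NA\|^2\le\|R_N\|\operatorname{tr}A^*R_NA\to0$. ∎

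### 5.5. Eigenvalues of $\hat C_N$ and power estimation

Take $\zeta>\zeta_k$ with $p(\zeta)\notin\{p_1,\dots,p_L\}$. It is admissible for $f_0$, because $c\sup_ttf_0(t)=r_1\le r_k$. Put $\Pi^\perp=I-\sum_{p_j>0}u_ju_j^*$. Since $R_NA\to0$, the matrix $\Gamma$ of Lemma 2 with $R=R_N$ is
$$\Gamma=\sum_{p_j>0}\zeta\Big(1-\frac{p_j}{p(\zeta)}\Big)u_ju_j^*+\Pi^\perp(\zeta I-R_N)\Pi^\perp+o(1).\tag{12}$$
The second term is at least $(\zeta-r_k-o(1))\Pi^\perp$, so $\Gamma^{-1}$ is bounded.

By Lemma 2, $\hat S_N+R_N$ has exactly $\#\{j:p_j>p(\zeta)\}$ eigenvalues above $\Lambda(\zeta)$. Apply this with $\zeta$ on either side of each $p^{-1}(p_j)$, $j\in\mathcal L$, and with $\zeta$ close to $\zeta_k$. Theorem 1 and Weyl's inequality give Item 0 of Theorem 2. Item 1 follows by continuity. ∎

### 5.6. Localization function estimation

Fix $j\in\mathcal L$, and put $\Pi_j=\sum_{p_i=p_j}u_iu_i^*$ and $\hat\Pi_j=\sum_{p_i=p_j}\hat u_i\hat u_i^*$. For small $\epsilon>0$, let $\zeta=\Lambda^{-1}(\Lambda_j+\epsilon)$. Item 0 and (12) give
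$$\epsilon(\Lambda_j+\epsilon-\hat C_N)^{-1}=\hat\Pi_j+O(\epsilon)+o(1),$$
$$\epsilon\,\Gamma^{-1}=\frac{\epsilon\,p(\zeta)}{\zeta(p(\zeta)-p_j)}\,\Pi_j+O(\epsilon)+o(1).$$
Add $a$ and $b$ to $\mathcal V$. By Lemma 2 and Theorem 1, the two left sides have the same bilinear form in $(a,b)$ up to $o(1)$. As $\epsilon\to0$, the coefficient of $\Pi_j$ tends to $1/\chi(p^{-1}(p_j))$. Letting $n\to\infty$ and then $\epsilon\to0$ proves Item 2.

Lemma 2 holds w.o.p., so a union bound covers $N^{O(1)}$ pairs. In case (S), all estimates used for Theorem 2 hold w.o.p., which gives almost sure convergence. ∎

### 5.7. Proof of Theorem 3

The matrix $\hat S_N+R_N$ differs from $\frac1n\sum_{i=1}^n\tau_if_0(\tau_i)w_iw_i^*$ by a matrix of rank $o(N)$. By (a), with (5) in case (S), the spectral distribution of $\hat C_N$ tends to $\mu_{f_0}$. Hence $\hat\lambda_m\ge\Lambda(\zeta_0+)-o(1)$. This settles the case $r_k\le\zeta_0$, so we assume $r_k>\zeta_0$ and $x>0$. The first three steps prove Item 1.

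**Step 1: collinear samples occur.** Fix $t_0>0$ with $\nu((t_0,\infty))>0$. Call a column $i$ eligible if $\tau_i\ge t_0$, and a row $j$ eligible if $\|A^*e_j\|\le N^{-1/4}$. A positive fraction of the columns, and all but $O(\sqrt N)$ rows, are eligible.

For $M\ge2$, a *star* consists of an eligible row $j$ and a set $J$ of $k$ eligible columns such that
$$|W_{ji}|>M\sqrt N,\qquad\sum_{j'\ne j}|W_{j'i}|^2\le2N\qquad(i\in J).$$
A column meets these two conditions for at most one row. For a given row, it does so with probability $q\sim\mathbb P(|\xi|>M\sqrt N)=o(1/N)$.

Divide the eligible rows, and the eligible columns, into $2m$ groups of proportional size, and pair the groups. The number $Y$ of stars in one pair has $\mathbb EY\asymp N(Nq)^k$. Stars with disjoint column sets occur independently, and overlapping stars share their row. Therefore
$$\mathbb EY^2\le(\mathbb EY)^2+(1+nq)^k\,\mathbb EY,$$
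and $\mathbb P(Y>0)\ge\mathbb EY/(\mathbb EY+2)$ for large $n$. Different pairs of groups are independent.

Under the first tail hypothesis, for each fixed $M$, $\mathbb EY$ is bounded below along a subsequence. To see this, take points $t$ along which $t^{2+2/k}\mathbb P(|\xi|>t)$ is bounded below, and choose $n$ with $t/2\le M\sqrt N\le t$. Along this subsequence, $2m$ stars with distinct rows and disjoint columns exist with probability bounded below. Under the second hypothesis, $\mathbb EY\to\infty$ and this probability tends to one.

**Step 2: the contribution of a star.** Write $o_M(1)$ for a quantity that vanishes when $n\to\infty$ and then $M\to\infty$. Consider a star $(j,J)$, and suppose that $\omega=e_j^*\hat C_N^{-1}e_j$ is bounded below by a constant independent of $M$.

For $i\in J$, the vector $y_i/\|y_i\|$ equals $e_j$ up to a phase and an error $O(1/M)$. Also, $\|y_i\|^2\ge t_0M^2N/2$. Since $\|\hat C_N^{-1}\|=O(1)$, the argument of $\phi$ in (11) is at least $M^2/K$ for large $M$. The leverage is thus $\ell+o_M(1)$, and
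$$\sum_{i\in J}z_iz_i^*=\frac{k\ell}{\omega}\,e_je_j^*+o_M(1).$$
It follows that $\hat C_N\succeq(1-o_M(1))\big(\hat S_N+\frac{k\ell}\omega e_je_j^*\big)$. By (7), $e_j^*\hat S_N^{-1}e_j\to\gamma$. Inverting the matrix inequality gives
$$\frac{1-k\ell}{\omega}\ge\frac1\gamma-o_M(1).\tag{13}$$

**Step 3: conclusion.** Suppose first that $k\ell\ge1$ and $\hat\lambda_m\le x$. Among the $2m$ stars, one has a row vector $e_j$ whose projection on the top $m-1$ eigenvectors has squared norm at most $1/2$. For this star, $\omega\ge1/(2x)$. This contradicts (13) when $M$ is large, so $\hat\lambda_m>x$.

Suppose next that $k\ell<1$. Then $\|\hat C_N\|$ is bounded by Theorem 1, so (13) applies to every star. It gives $k\ell/\omega\ge r_k-o_M(1)$. If $P'$ is the coordinate projector on the rows of $m$ stars, then
$$\hat C_N\succeq C_{f_0}+r_kP'-o_M(1)I,\qquad P'A\to0.\tag{14}$$

Set $f(t)=\min\{f_0(t),D_\nu/t\}$. This function agrees with $f_0$ on the support of $\nu$, and $C_f\preceq C_{f_0}$. Every $\zeta\in(\zeta_0,r_k)$ is admissible for it. Choose such a $\zeta$ with $\Lambda(\zeta)>x$ and $p(\zeta)\notin\{p_1,\dots,p_L\}$. Lemma 2 with $R=r_kP'$ shows that $C_f+r_kP'$ has at least $m$ eigenvalues above $\Lambda(\zeta)$. By (14), $\hat\lambda_m>x$ for large $M$. Together with Step 1, this proves Item 1.

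**Step 4: large textures.** For Item 2, consider the $m$ samples with the largest textures. With probability tending to one they belong to $\mathcal G$. For each of them,
$$\frac1nf_0(\tau_i)y_iy_i^*=r_1\bar w_i\bar w_i^*+o(1).$$
By second moment bounds, these $\bar w_i$ are asymptotically orthonormal and satisfy $A^*\bar w_i\to0$. Condition on these columns, remove them from $\mathcal G$, and add them to $\mathcal V$. Then (14) holds with error $o(1)$ and with $P'$ the projector on their span. The end of Step 3 applies. ∎

### 5.8. Empirical estimators

**Item 1 of Theorem 4.** Since $R_N\succeq0$ has rank $o(N)$, (6) and (9) give $\hat\gamma\to\gamma$. By (b) and (3), $\|y_i\|^2/N=\tau_i+o(1+\tau_i)$ uniformly on $\mathcal G$. Hence $\hat\nu\to\nu$ weakly.

For $\zeta>r_1$, the integrands in (2) are bounded and continuous. Using (8), we find that $\hat\Lambda$, $\hat p$ and their derivatives converge locally uniformly on $(r_1,\infty)$. Since $\hat\Lambda$ is convex and $\Lambda'(p^{-1}(p_j))>0$, we get $\hat\zeta_j\to p^{-1}(p_j)$ for $j\in\mathcal L$. This proves consistency.

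The infimum of $\hat\Lambda$ converges as well. Indeed, $\hat\Lambda'\le1$ controls it near the left endpoint, and $\hat\Lambda(\zeta)\ge\zeta$ controls it at infinity.

**Item 2 of Theorem 4.** For some $\beta_1>0$, w.o.p. every $i\in\mathcal G$ satisfies
$$\|y_i\|_\infty\le N^{1/2-\beta_1}(1+\sqrt{\tau_i}),\qquad\sqrt N+\|y_i\|\ge\tfrac12\sqrt N(1+\sqrt{\tau_i}).$$
So only samples in $\mathcal B$ are removed, and the proof of (9) is unchanged.

For $i\in\mathcal B$, (4) and the proof of Lemma 4 give $\|w_i\|\le2\sqrt N+K_0\|w_i\|_\infty$. If $i$ is retained, the screening rule and (3) then imply
$$\sqrt{\tau_i}\,\|w_i\|_\infty\le K\sqrt N(1+\sqrt{\tau_i})/\log N.$$
Retained samples with $\tau_i<1/\log N$ therefore have $\rho_i=o(1)$ uniformly. By Lemma 4, they contribute $o(1)$ to $R_N$. The other retained samples have $\|w_i\|_\infty=o(\sqrt N)$, so the last assertion of Lemma 4 applies to them.

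Thus (10) holds with $k$ replaced by $1$. This is the only place where $k$ enters the proofs of Theorem 1, Theorem 2 and Item 1. ∎

### 5.9. Proof of the corollaries

**Corollary 1.** We may assume $k\ell<1$. Put
$$b(t)=\frac{c\psi(\gamma t)}{1+c\psi(\gamma t)},\qquad q(t)=\frac{ctf_0(t)}{\zeta-ctf_0(t)}=\frac{b(t)}{\gamma\zeta(1-b(t))-b(t)}.$$
Then $b\le\ell$, $\int b\,d\nu=c$, and
$$\Lambda'(\zeta)=1-\frac1c\int q^2d\nu,\qquad\frac c{p(\zeta)}=\int\frac{q(t)}t\,\nu(dt).$$

Let $\zeta>\zeta_k$. Positivity of $\Lambda'$ gives $\int q\,d\nu\le\sqrt c$. If $k\ge2$, the inequality $\zeta>r_k$ also gives $q\le b(1-k\ell)/(k\ell-b)$, whence
$$\int q\,d\nu\le\frac{c(1-k\ell)}{(k-1)\ell}\le\frac{1-kc}{k-1}.$$
Since $q$ is increasing, Chebyshev's integral inequality gives $c/p(\zeta)\le\int q\,d\nu\int t^{-1}d\nu$. This proves the lower bound.

Conversely, let $\phi_\infty\to1$. Then $\ell\to c$, which forces $b\to c$ in $\nu$-measure. Fix $y>\max\{\sqrt c,\,c(k-1)/(1-kc)\}$, and choose $\zeta$ with $\gamma\zeta=(y+c)/(1-c)$. Eventually $\zeta>r_k$, and $q\to c/y$ boundedly in measure. Hence $\Lambda'(\zeta)\to1-c/y^2>0$, so eventually $\zeta>\zeta_k$. Fatou's lemma gives $\limsup p^{(k)}\le y/\int t^{-1}d\nu$. ∎

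**Corollary 2.** We follow the grid argument of Hachem et al. (2013). Apply Item 2 of Theorem 2, or its version in Theorem 4, on a grid of mesh $N^{-2}$. Since $\|a'(\theta)\|=O(N)$,
$$\sup_\theta\Big|\hat\eta(\theta)-1+\sum_{l\in\mathcal L}|a(\theta)^*a(\theta_l)|^2\Big|\to0.$$
On $I_j$, the terms with $l\ne j$ vanish uniformly. Hence $|a(\hat\theta_j)^*a(\theta_j)|\to1$. Summing the geometric series shows that
$$N\operatorname{dist}\big(d(\sin\hat\theta_j-\sin\theta_j),\mathbb Z\big)\to0.$$
The choice of $I_j$ gives both conclusions. ∎
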